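# Test Sets of Samplings for Inductive Inference of Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jain and Kinber, a learner sees only the elements of the target language whose positions belong to a given set, called a sampling. We ask from which samplings a class must be learnable in order to be learnable from all infinite samplings. For sets of samplings closed downward under Turing reducibility, we determine all implications. Uniform learnability extends from $\mathcal A$ to $\mathcal B$ exactly when every $\Pi^0_2(K)$ class that meets $\mathcal B$ meets $\mathcal A$. Non-uniform learnability extends only when $\mathcal B\subseteq\mathcal A$. Consequently, the samplings recursive in $C$ suffice for uniform learning exactly when $C$ is high for isomorphism, and the hyperarithmetical samplings do not suffice. We also answer a question of Jain and Kinber: learnability from recursive samplings does not imply learnability from recursively enumerable ones. For uniform explanatory learning, that implication does hold for recursive languages, and at every higher level of the arithmetical hierarchy.

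**Keywords:** Inductive inference, samplings, basis theorems, Turing degrees.

## 1 Introduction

A learner receives the elements of an unknown language one by one, in an order it does not control, and after each of them it conjectures a grammar. It learns the language if the conjectures settle on one correct grammar. This is explanatory (**Ex**) learning, due to Gold [Gol67]. In behaviourally correct (**Bc**) learning [CL82,OW82], the conjectures need not settle, provided that almost all of them are correct.

Jain and Kinber [JK10] studied learners that see only a prescribed part of the language. A *sampling* is a set $A$ of positions, and the learner receives the elements that occupy these positions in the increasing enumeration of the target. It must find a language that contains all these elements and is contained in the target. A class is learnable *uniformly* from a set of samplings if one learner works for all of them, and *non-uniformly* if the learner may depend on the sampling. Uniform learning from all infinite samplings is the same as learning from all infinite sublanguages [JK08]. Kleinberg and Wei [KW25] recently characterized a non-effective version of this criterion topologically.

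Jain and Kinber showed that learnability from all infinite recursively enumerable (r.e.) samplings does not imply learnability from all infinite samplings. Their other results on extending learnability to larger sets are also negative, and they left open whether recursive samplings account for the r.e. ones.

We ask where such failures stop. Call a set of infinite samplings a *test set* if every class uniformly learnable from it is uniformly learnable from all infinite samplings. Countable test sets exist, since one may pick a bad sampling for each pair of a learner and a language that has one. How complicated must their members be?

The corresponding question for texts has a simple answer. Recursive texts suffice for **Ex**-learning [BB75], and limit-recursive texts witness **Bc**-unlearnability of uniformly r.e. families [Ber14]. For samplings the answer lies beyond the hyperarithmetical sets.

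Our main result (Theorem 10) covers all sets $\mathcal A,\mathcal B$ of infinite samplings that are closed downward under Turing reducibility. Uniform learnability extends from $\mathcal A$ to $\mathcal B$ if and only if every $\forall\exists$ property, relative to the halting problem, that holds of a member of $\mathcal B$ holds of a member of $\mathcal A$. The criterion is the same for **Ex** and **Bc**. For **Ex**-learning of recursive languages, one drops the halting problem (Theorem 11).

Two notions from computable structure theory then appear. The $C$-recursive samplings form a test set exactly when $C$ is high for isomorphism in the sense of [CFT23] (Corollary 12). For recursive languages, uniform **Ex**-learnability extends from the recursive to the $C$-recursive samplings exactly when $C$ is low for isomorphism in the sense of [FS14]. For r.e. languages, it extends only when $C$ is recursive (Corollary 13).

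The r.e. samplings are not closed under Turing reducibility and need separate arguments. Theorem 14 answers the open question of [JK10] negatively, using a class with just one nonrecursive language. Theorem 15 shows that this language cannot be avoided. It also shows that arbitrarily sparse samplings, with a recursive rate of sparseness, form a test set. Corollary 17 gives the resulting hierarchy. Finally, non-uniform learnability admits no proper extension between Turing-closed sets, and testing it takes continuum many samplings (Theorem 19).

## 2 Preliminaries

### 2.1 Notations

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers, and intervals are intervals of $N$. The symbols $\subset,\supset$ denote proper inclusion. We put $\max(\emptyset)=0$ and $2V=\{2x\mid x\in V\}$. The recursive pairing function $\langle\cdot,\cdot\rangle$ is increasing in both arguments. The $e$-th partial recursive function in an acceptable numbering is $\varphi_e$, and $e$ is a *grammar* for its domain $W_e$. $K$ is the halting problem and $\mathcal O$ is Kleene's complete $\Pi^1_1$ set.

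The string of the first $n$ bits of the characteristic function of $Z$ is $Z{\restriction}n$, and $\mu\prec Z$ means $\mu=Z{\restriction}|\mu|$. We fix a recursive sequence $\mu_0,\mu_1,\ldots$ in which every binary string occurs infinitely often and $|\mu_b|\le b$.

INF is the set of infinite subsets of $N$. Its members that are recursive, recursive in $C$, r.e., and hyperarithmetical form the sets REC, $\mathrm{REC}(C)$, RE, and HYP, respectively.

A $\Pi^0_2(E)$ *class* is a set of the form
$$P=\{Z\subseteq N\mid(\forall k)(\exists n)\,R_0(k,Z{\restriction}n,E{\restriction}n)\}$$
with $R_0$ recursive. We omit $E$ when it is empty. These classes are closed under finite intersection, and INF is one of them. Every such class can be written as
$$P=\{Z\mid R(Z{\restriction}n,E{\restriction}n)\text{ for infinitely many }n\}\tag{1}$$
with $R$ recursive. Indeed, let $\ell_n$ be the largest $\ell\le n$ such that every $k<\ell$ has a witness at most $n$, and let $R$ say that $n>0$ and $\ell_n>\ell_{n-1}$.

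Trees consist of finite sequences of natural numbers, and paths are infinite. We use the following standard facts; see [Rog67,Sac90].

- **(F1)** The graphs of the paths through a recursive tree form a $\Pi^0_2$ subclass of INF. Conversely, pairing each member of a $\Pi^0_2$ class with its least-witness function gives a degree-preserving bijection onto the paths through a recursive tree.
- **(F2)** Every arithmetical class, in particular every $\Pi^0_2(K)$ class, is a projection of the set of paths through a recursive tree.
- **(F3)** Every recursive tree with a path has a path recursive in $\mathcal O$. Some recursive tree has a path but no hyperarithmetical path.
- **(F4)** For every $n$, the singleton $\{\emptyset^{(n)}\}$ is a $\Pi^0_2$ class.

### 2.2 Preliminaries for Learning

We consider sequences of natural numbers and pause symbols $\#$. The *content* of a sequence is the set of numbers in it. A finite sequence is *over* $X$ if its content is a subset of $X$. A *text* for $X$ is an infinite sequence with content $X$. Finite sequences are ordered by a fixed effective coding. A *learner* is a total recursive map from finite sequences to grammars. As usual, totality costs no learning power.

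**Definition 1.** Let $X\subseteq L$. A grammar $e$ *fits* $(X,L)$ if $X\subseteq W_e\subseteq L$.

(a) $\mathbf M$ **Ex**-*succeeds* on $(X,L)$ if, on every text for $X$, it converges to a grammar that fits $(X,L)$.

(b) $\mathbf M$ **Bc**-*succeeds* on $(X,L)$ if, on every text for $X$, all but finitely many of its outputs fit $(X,L)$.

**Definition 2.** (After [BB75,Ful90].) Let $\sigma$ be over $X$.

(a) $\sigma$ *stabilizes* $\mathbf M$ on $X$ if $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all $\tau$ over $X$.

(b) $\sigma$ *locks* $\mathbf M$ on $(X,L)$ if $\mathbf M(\sigma\tau)$ fits $(X,L)$ for all $\tau$ over $X$.

The locking sequence argument of [BB75] applies unchanged.

**Proposition 3.** *(a) If $\mathbf M$ **Ex**-succeeds on $(X,L)$, then some $\sigma$ stabilizes $\mathbf M$ on $X$, and $\mathbf M(\sigma)$ fits $(X,L)$ for every such $\sigma$.*

*(b) If $\mathbf M$ **Bc**-succeeds on $(X,L)$, then every sequence over $X$ has an extension that locks $\mathbf M$ on $(X,L)$.*

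*Proof.* Suppose the required sequence does not exist. Alternately append a sequence causing a mind change (in (b), an unfitting conjecture) and the next element of $X$. This produces a text on which $\mathbf M$ fails. For the second assertion of (a), extend $\sigma$ to a text for $X$. ∎

## 3 Definitions for Samplings and Test Sets

All target languages are infinite and r.e., and all samplings are infinite. The *position* of $x$ in a set containing it is the number of smaller elements of that set. For an infinite set $L$ and a sampling $A$, let $L[A]$ be the set of elements of $L$ whose positions belong to $A$.

**Definition 4.** [JK10] Let $A\in\mathrm{INF}$ and $\mathcal A\subseteq\mathrm{INF}$.

(a) $\mathbf M$ $\mathbf{SublangEx}_A$-*identifies* $\mathcal L$ if it **Ex**-succeeds on $(L[A],L)$ for every $L\in\mathcal L$. The classes so identified by some learner form $\mathbf{SublangEx}_A$.

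(b) $\mathbf{SublangEx}_{\mathcal A}=\bigcap_{A\in\mathcal A}\mathbf{SublangEx}_A$.

(c) $\mathcal L\in\mathbf{UniSublangEx}_{\mathcal A}$ if a single learner $\mathbf{SublangEx}_A$-identifies $\mathcal L$ for all $A\in\mathcal A$.

The **Bc** criteria are defined in the same way.

**Definition 5.** Let $\mathcal A\subseteq\mathrm{INF}$.

(a) $\mathcal A$ is *Turing-closed* if $\mathrm{REC}(A)\subseteq\mathcal A$ for every $A\in\mathcal A$.

(b) $\mathcal A$ is a *test set* if $\mathbf{UniSublangEx}_{\mathcal A}=\mathbf{UniSublangEx}_{\mathrm{INF}}$.

A Turing-closed set need not be countable or closed under joins.

## 4 Results

We start with two propositions that transfer learnability between arbitrary sets of samplings. The first uses Fulk's search for a least stabilizing sequence [Ful90].

**Proposition 6.** *Let $\mathcal A,\mathcal B\subseteq\mathrm{INF}$, and suppose every $\Pi^0_2(E)$ class that meets $\mathcal B$ meets $\mathcal A$. If $\mathcal L\in\mathbf{UniSublangEx}_{\mathcal A}$ and all members of $\mathcal L$ are recursive in $E$, then $\mathcal L\in\mathbf{UniSublangEx}_{\mathcal B}$.*

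*Proof.* Let $\mathbf M$ be a uniform learner for $\mathcal A$. Fix $L\in\mathcal L$ and $B\in\mathcal B$. Membership in $L[A]$ is decidable uniformly from $A\oplus E$. Hence
$$\{A\in\mathrm{INF}\mid\text{no sequence stabilizes }\mathbf M\text{ on }L[A]\}$$
is a $\Pi^0_2(E)$ class. It misses $\mathcal A$ by Proposition 3, so some sequence stabilizes $\mathbf M$ on $L[B]$.

Let $\sigma$ be any such sequence, and let $x\in L[B]$. The $\Pi^0_2(E)$ class
$$\{A\in\mathrm{INF}\mid x\in L[A]\text{ and }\sigma\text{ stabilizes }\mathbf M\text{ on }L[A]\}$$
contains $B$, so it contains a member of $\mathcal A$. Proposition 3 gives $x\in W_{\mathbf M(\sigma)}\subseteq L$. Thus $\mathbf M(\sigma)$ fits $(L[B],L)$.

On an input of length $t$ and content $D$, the new learner looks for the least $\sigma$ over $D$, of code at most $t$, such that $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all $\tau$ over $D$ of length at most $t$. It outputs $\mathbf M(\sigma)$, or $0$ if there is no such $\sigma$. On every text for $L[B]$, this search converges to the least stabilizing sequence. ∎

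The learner in the next proof is adapted from the normal forms for **Bc**-learning in [KSS17].

**Proposition 7.** *Let $\mathcal A,\mathcal B\subseteq\mathrm{INF}$, and suppose every $\Pi^0_2(K)$ class that meets $\mathcal B$ meets $\mathcal A$. Then $\mathbf{UniSublangBc}_{\mathcal A}\subseteq\mathbf{UniSublangBc}_{\mathcal B}$.*

*Proof.* Let $\mathbf M$ witness $\mathcal L\in\mathbf{UniSublangBc}_{\mathcal A}$. Fix $L\in\mathcal L$ and $B\in\mathcal B$, and put $X=L[B]$.

For a sequence $\rho$, consider the class of all $A\in\mathrm{INF}$ such that $\rho$ is over $L[A]$ and no extension of $\rho$ locks $\mathbf M$ on $(L[A],L)$. The second condition says that, for every extension $\sigma$ of $\rho$ over $L[A]$, there are $\tau$ over $L[A]$ and $x$ with
$$x\in(L[A]-W_{\mathbf M(\sigma\tau)})\cup(W_{\mathbf M(\sigma\tau)}-L).$$
So the class is $\Pi^0_2(K)$. It misses $\mathcal A$ by Proposition 3, and therefore misses $\mathcal B$. Thus every $\rho$ over $X$ has an extension $\rho\tau_\rho$ that locks $\mathbf M$ on $(X,L)$.

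On an input of length $t$ and content $D$, let $\mathbf M'$ output a grammar for the r.e. set of all $x$ for which some $\sigma$ over $D$ satisfies:

(i) $x\in W_{\mathbf M(\sigma\tau)}$ for all $\tau$ over $D$ of length at most $t$;

(ii) for every $\rho<\sigma$ over $D$, there is $\tau$ over $D$ with $x\in W_{\mathbf M(\rho\tau)}$.

Fix $\sigma_0$ that locks $\mathbf M$ on $(X,L)$. Far enough along any text for $X$, the following holds for each of the finitely many $\rho\le\sigma_0$ over $X$: the sequence $\rho\tau_\rho$ is over $D$, and $|\tau_\rho|\le t$. From then on, $\sigma_0$ witnesses (i) and (ii) for every $x\in X$.

Conversely, suppose $\sigma$ witnesses (i) and (ii) for $x$. If $\sigma\le\sigma_0$, then (i) with $\tau=\tau_\sigma$ gives $x\in L$. Otherwise (ii) with $\rho=\sigma_0$ gives $x\in L$. Hence $\mathbf M'$ **Bc**-succeeds on $(X,L)$. ∎

All our negative results use the following version of the obstruction of Gold [Gol67] and Angluin [Ang80].

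**Proposition 8.** *Let $U\in\mathcal L$ and $B\in\mathrm{INF}$. Suppose that for every finite $D\subseteq U[B]$ there is $L\in\mathcal L$ with*
$$D\subseteq L[B]\subseteq U[B]\quad\text{and}\quad U[B]\not\subseteq L.$$
*Then $\mathcal L\notin\mathbf{SublangBc}_B$.*

*Proof.* Suppose $\mathbf M$ identifies $\mathcal L$. Take $\sigma$ that locks $\mathbf M$ on $(U[B],U)$, and take $L$ as above for the content of $\sigma$. On a text for $L[B]$ that begins with $\sigma$, almost all conjectured languages contain $U[B]$. They are therefore not contained in $L$, a contradiction. ∎

The next proposition turns an arbitrary $\Pi^0_2(E)$ class into a learning problem. The difficulty is that neither the learner nor the sampling need compute $E$. We let the enumeration of $E$ shift the elements of one language, so that the elements arriving at certain fixed positions spell out initial segments of $E$. Shifting positions by late enumeration was used for a different purpose in [JK10, Proposition 13].

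**Proposition 9.** *Let $E$ be r.e. and let $P$ be a $\Pi^0_2(E)$ class. There are a learner $\mathbf M$ and a class $\mathcal L$ of infinite r.e. languages, all recursive in $E$, such that:*

*(a) $\mathbf M$ $\mathbf{SublangEx}_A$-identifies $\mathcal L$ whenever $A\in\mathrm{INF}$ computes no member of $P$;*

*(b) every $Z\in P$ computes some $B\in\mathrm{INF}$ with $\mathcal L\notin\mathbf{SublangBc}_B$.*

*Proof.* Write $P$ in the form (1).

*The main language.* Cut $N$ into consecutive intervals $S_0,I_0,S_1,I_1,\ldots$, where $S_b$ has $2^b$ elements and $I_b$ has $3\cdot2^{b+1}$ elements. Let $J_b$ be the middle third of $I_b$, and let $Y_b$ be its first two thirds. Put
$$V=\bigcup_b I_b\cup\bigcup_{b\in E}S_b,\qquad U=2V,\qquad d_b=\sum_{k\le b,\ k\notin E}2^k.$$
Then $U$ is r.e. and recursive in $E$. For $x\in I_b$, the position of $2x$ in $U$ is $x-d_b$. Since $0\le d_b<2^{b+1}$,
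$$2J_b\subseteq U[Y_b]\subseteq2I_b.\tag{2}$$

*Tags.* A *tag* is a pair $(\mu,\kappa)$ of binary strings of equal length. For $x\in I_b$ and $n=|\mu_b|$, give $2x$ the unique tag $(\mu_b,\kappa)$ such that
$$x\equiv\sum_{k<n,\ \kappa(k)=0}2^k\pmod{2^n}.$$
Other numbers have no tag. As $n\le b$, the definition of $d_b$ gives
$$\kappa=E{\restriction}n\iff\text{the position of }2x\text{ in }U\text{ is divisible by }2^n.\tag{3}$$

Call $(\mu,\kappa)$ *refuted* if $\kappa(k)=0$ for some $k\in E$. Call it *ready* if $R(\mu,\kappa)$ holds and every $k$ with $\kappa(k)=1$ belongs to $E$. Both properties are r.e. A tag is ready and unrefuted exactly when $R(\mu,\kappa)$ holds and $\kappa\prec E$.

A set is *coherent* if none of its members has a refuted tag, and the first components of the tags of its members are pairwise comparable in the prefix order. Incoherence is witnessed by at most two elements and a finite part of $E$.

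For a tag $\theta$, let $Q_\theta$ consist of the members of $\bigcup_b2J_b$ with tag $\theta$. These are pairwise disjoint, uniformly recursive subsets of $U$. Each is infinite, because every string occurs infinitely often as $\mu_b$ and $J_b$ contains all residues modulo $2^{|\mu_b|}$. Put $Q_\theta^+=Q_\theta\cup[0,\min(Q_\theta))$.

Let $\mathcal L$ consist of $U$ and all coherent $L$ such that $Q_\theta\subseteq L\subseteq Q_\theta^+$ for some ready $\theta$. The latter languages are recursive.

*The learner.* On an input of length $t$ and content $D$, the learner enumerates $E$ for $t$ steps and checks whether all of the following hold:

1. $D$ has not been found incoherent.
2. $D\ne\emptyset$, and $\max(D)\in Q_\theta$ for a tag $\theta$ that has been found ready.
3. $D\subseteq Q_\theta^+$ for this $\theta$.

If so, it outputs a grammar for $Q_\theta\cup D$ that depends only on $\theta$ and $D-Q_\theta$. Otherwise it outputs a fixed grammar for $U$.

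*Proof of (a).* Suppose first that $X$ is infinite and coherent, and that $X\subseteq Q_\theta^+$ for a ready $\theta$. Then, on every text for $X$, the learner converges to a grammar for $Q_\theta\cup X$. This proves success for every target other than $U$. It also proves success for the target $U$ when $U[A]$ has this form, because $Q_\theta\subseteq U$.

Now let $X=U[A]$ not have this form. If $X$ is incoherent, the learner converges to the grammar for $U$. The same happens if $X$ is coherent and meets $Q_\theta$ for only finitely many ready $\theta$, since condition 3 eventually fails for each of them.

In the remaining case, $X$ is coherent and meets $Q_\theta$ for infinitely many ready $\theta$. These tags are unrefuted, so they have the form $(\mu,E{\restriction}|\mu|)$ and satisfy $R$. Their first components are therefore infinitely many comparable strings, which determine a set $Z$. By (1), $Z\in P$. By coherence, the first component of every tag occurring in $X$ is an initial segment of $Z$.

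Consider the set
$$\{\mu_b\mid A\cap Y_b\ne\emptyset\},$$
which is r.e. in $A$. By the right inclusion in (2), it contains only initial segments of $Z$. By the left inclusion, it contains arbitrarily long ones. Hence $A$ computes $Z$, contrary to the hypothesis of (a).

*Proof of (b).* Given $Z\in P$, put
$$B=\bigcup_{b:\ \mu_b\prec Z}\{y\in Y_b\mid 2^{|\mu_b|}\text{ divides }y\}.$$
This set is infinite and recursive in $Z$. Let $X=U[B]$ and $\theta_n=(Z{\restriction}n,E{\restriction}n)$. By (2) and (3), every element of $X$ has one of the tags $\theta_n$, and $Q_{\theta_n}\subseteq X$ for all $n$. In particular, $X$ is coherent.

Let $D\subseteq X$ be finite. Infinitely many $\theta_n$ are ready and the sets $Q_{\theta_n}$ are disjoint, so there is a ready $\theta_n$ with $q=\min(Q_{\theta_n})>\max(D)$. Define
$$L=Q_{\theta_n}\cup\{z\in X\mid z<q\}\cup\{z+1\mid z\in U-X,\ z<q\}.$$
The numbers $z+1$ are odd, untagged and smaller than $q$. Thus $L\in\mathcal L$.

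Below $q$, the language $L$ arises from $U$ by adding one to the elements outside $X$, which changes no position. From $q$ on, all elements of $L$ belong to $X$. Consequently $D\subseteq L[B]\subseteq X$. Finally, $X\not\subseteq L$, since $L$ contains only finitely many elements of $Q_{\theta_{n+1}}$. Proposition 8 applies. ∎

We can now prove the main result.

**Theorem 10.** *For Turing-closed $\mathcal A,\mathcal B\subseteq\mathrm{INF}$, the following are equivalent.*

*(a) $\mathbf{UniSublangEx}_{\mathcal A}\subseteq\mathbf{UniSublangEx}_{\mathcal B}$.*

*(b) $\mathbf{UniSublangBc}_{\mathcal A}\subseteq\mathbf{UniSublangBc}_{\mathcal B}$.*

*(c) $\mathbf{UniSublangEx}_{\mathcal A}\subseteq\mathbf{SublangBc}_{\mathcal B}$.*

*(d) Every $\Pi^0_2(K)$ class that meets $\mathcal B$ meets $\mathcal A$.*

*Proof.* Every r.e. language is recursive in $K$, so (d) implies (a) and (b) by Propositions 6 and 7. Each of (a) and (b) implies (c) by definition.

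Suppose (d) fails for $P$. Intersecting with INF, we may assume $P\subseteq\mathrm{INF}$. As $\mathcal A$ is Turing-closed, none of its members computes a member of $P$. Proposition 9 with $E=K$ gives a class in $\mathbf{UniSublangEx}_{\mathcal A}$ that is not in $\mathbf{SublangBc}_B$ for some $B$ recursive in a member of $P\cap\mathcal B$. Then $B\in\mathcal B$, so (c) fails. ∎

**Theorem 11.** *For Turing-closed $\mathcal A,\mathcal B\subseteq\mathrm{INF}$, the following are equivalent.*

*(a) Every class of recursive languages in $\mathbf{UniSublangEx}_{\mathcal A}$ is in $\mathbf{UniSublangEx}_{\mathcal B}$.*

*(b) Every such class is in $\mathbf{SublangBc}_{\mathcal B}$.*

*(c) Every $\Pi^0_2$ class that meets $\mathcal B$ meets $\mathcal A$.*

*Proof.* Repeat the preceding argument, using Propositions 6 and 9 with $E=\emptyset$. ∎

A set $C$ is *high for isomorphism* if it computes an isomorphism between any two isomorphic recursive structures. Calvert, Franklin and Turetsky [CFT23] proved that this holds exactly when $C$ computes a path through every recursive tree that has one.

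**Corollary 12.** *A Turing-closed set $\mathcal A$ is a test set if and only if every recursive tree with a path has a path recursive in a member of $\mathcal A$. In particular:*

*(a) $\mathrm{REC}(C)$ is a test set if and only if $C$ is high for isomorphism.*

*(b) $\mathrm{REC}(\mathcal O)$ is a test set.*

*(c) Some class of recursive languages belongs to $\mathbf{UniSublangEx}_{\mathrm{HYP}}-\mathbf{SublangBc}_{\mathrm{INF}}$.*

*Proof.* Take $\mathcal B=\mathrm{INF}$ in Theorem 10. Condition (d) there implies the condition on trees by (F1), and the converse follows from (F2). This gives (a). Parts (b) and (c) follow from (F3), using (F1) and Theorem 11 for (c). ∎

A set $C$ is *low for isomorphism* [FS14] if any two recursive structures with a $C$-recursive isomorphism have a recursive one. Franklin and Turetsky [FT19] proved that this holds exactly when every recursive tree with a $C$-recursive path has a recursive path.

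**Corollary 13.** *(a) Uniform **Ex**-learnability extends from $\mathrm{REC}$ to $\mathrm{REC}(C)$ for all classes of recursive languages if and only if $C$ is low for isomorphism.*

*(b) There is a single class in $\mathbf{UniSublangEx}_{\mathrm{REC}}$ that belongs to $\mathbf{SublangBc}_{\mathrm{REC}(C)}$ for no nonrecursive $C$.*

*(c) If $K\le_T C$, then $\mathbf{UniSublangEx}_{\mathrm{REC}(C)}=\mathbf{UniSublangEx}_{\mathrm{REC}(C\oplus G)}$ for comeager many $G$.*

*Proof.* (a) follows from Theorem 11 and (F1).

(b) A set $Z$ is nonrecursive exactly when, for every $e$, there is $x$ such that $\varphi_e(x)$ is undefined or differs from $Z(x)$. So the nonrecursive sets form a $\Pi^0_2(K)$ class. Apply Proposition 9 to it.

(c) For a $\Pi^0_2(K)$ class $P$ and an oracle machine $\Psi$, consider the class of all $G$ such that $\Psi^{C\oplus G}$ is the characteristic function of an infinite member of $P$. This is a $\Pi^0_2(C)$ class. If it is not meager, it is dense in a basic open set. Meeting its defining open sets one after another then gives a $C$-recursive member, so $P$ meets $\mathrm{REC}(C)$. There are countably many pairs $(P,\Psi)$. Every $G$ outside the meager classes among these therefore satisfies condition (d) of Theorem 10 for $\mathcal A=\mathrm{REC}(C)$ and $\mathcal B=\mathrm{REC}(C\oplus G)$. ∎

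We next consider r.e. samplings. Proposition 9 controls only the degree of the bad sampling, so it does not settle the question raised in [JK10]. The following theorem gives a negative answer, for uniform and non-uniform learning and for both **Ex** and **Bc**.

**Theorem 14.** *There are an infinite r.e. sampling $B$ and a class $\mathcal L\in\mathbf{UniSublangEx}_{\mathrm{REC}}-\mathbf{SublangBc}_B$. All languages in $\mathcal L$ but one are recursive.*

*Proof.* Let $u_b=10^{b+1}$, $a_b=3u_b$ and $z_b=4u_b$. Put
$$S_b=[a_b-b-1,a_b),\qquad G=\bigcup_b[a_b,z_b),\qquad H=G\cup\{z_b\mid b\in N\}.$$
We enumerate a set $V$, starting from the recursive set $N-\bigcup_bS_b$.

> Stage $\langle b,t\rangle$: If, for some $e\le b$, the computation $\varphi_e(b)$ halts within $t$ steps with the current position of $z_b$ in $V$ as its value, enumerate a new element of $S_b$ into $V$.

The position of $z_b$ never decreases, and each such action increases it. Thus each $e\le b$ causes at most one action for $b$, and the $b+1$ elements of $S_b$ suffice.

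Let $d_b$ be the final number of nonmembers of $V$ below $a_b$. Then
$$d_b\le d_{b+1}\le(b+2)(b+3)/2\le u_b.$$
Every $x\in[a_b,5u_b]$ belongs to $V$ and has position $x-d_b$. The construction ensures that
$$\varphi_e(b)\text{ is undefined or differs from }z_b-d_b\qquad(e\le b).\tag{4}$$

Put $B=\bigcup_b[a_b,z_b-d_b]$. This set is infinite, and it is r.e. because the position of $z_b$ is approximated from below. Moreover,
$$V[B]=\bigcup_b[a_b+d_b,z_b]\subseteq H.\tag{5}$$
Let $\mathcal L$ consist of $U=2V$ and all sets $2G\cup F$, where $F$ is finite and its even members belong to $2H$.

*Learning from recursive samplings.* Let $D$ be the content of the input. If $D$ contains an even number outside $2H$, output a fixed grammar for $U$. Otherwise output a grammar for $2G\cup D$ that depends only on $D-2G$. This learner succeeds on every sampling of a language $2G\cup F$. It also succeeds on $(U[A],U)$ unless $V[A]\subseteq H$ and $V[A]$ contains infinitely many $z_b$.

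Suppose $A$ is recursive and $V[A]\subseteq H$. Choose $e$ with $\varphi_e(b)=\max(A\cap[0,z_b])$ for all $b$. The positions in $(z_b-d_b,z_b]$ are occupied in $V$ by the elements of $(z_b,z_b+d_b]$, which lie outside $H$. So $A$ contains none of these positions. If $z_b\in V[A]$, it follows that $\varphi_e(b)=z_b-d_b$, and (4) gives $b<e$. Hence the learner succeeds.

*Failure on $B$.* For $c\in N$, the language
$$L_c=2G\cup\{2z_0,\ldots,2z_c\}\cup\{2x+1\mid x\in V-H,\ x<z_c\}$$
belongs to $\mathcal L$. Up to $2z_c$, it arises from $U$ by adding one to the elements outside $2H$. By (5), the positions in $[a_b,z_b-d_b]$ with $b\le c$ hold the same elements in $L_c$ as in $U$.

For $b>c$, the number of elements of $L_c$ below $2a_{b+1}$ is at most
$$z_c+1+\sum_{c<k\le b}u_k<2u_b.$$
The next $10u_b$ elements are the numbers $2x$ with $x\in[a_{b+1},z_{b+1})$. Thus every position in $[a_b,z_b]=[3u_b,4u_b]$ holds an element $2(a_{b+1}+r)$ with $u_b<r\le4u_b$. Since $d_{b+1}\le u_b$, this element is in $U[B]$ by (5).

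We have shown that $U[B]\cap[0,2z_c]\subseteq L_c[B]\subseteq U[B]$. Also $2z_{c+1}\in U[B]-L_c$. Proposition 8 completes the proof. ∎

The picture changes once the samplings are allowed to be as complicated as the languages. Let $h$ be a strictly increasing recursive function. Call $\{a_0<a_1<\cdots\}$ *$h$-sparse* if $a_i\ge h(i)$ for almost all $i$. When $h$ is the identity, every sampling is $h$-sparse.

**Theorem 15.** *For every learner $\mathbf M$ and every such $h$, there is a learner $\mathbf M'$ with the following property. Let $L$ be a target language and let $L\le_T C$. If $\mathbf M$ **Ex**-succeeds on $(L[A],L)$ for all $h$-sparse $A\le_T C$, then $\mathbf M'$ **Ex**-succeeds on $(L[B],L)$ for all infinite $B$ that are r.e. in $C$.*

*Proof.* Call a set $F=\{f_0<f_1<\cdots\}\subseteq X$ *$n$-thin in $X$* if each $f_i$ has position at least $h(n+i)$ in $X$. Call $(\sigma,n)$ *stable for $X$* if $\sigma$ is over $X$ and $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ whenever $\tau$ is over $\mathrm{content}(\sigma)\cup F$ for a finite $F$ that is $n$-thin in $X$.

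Thinness of a finite set is witnessed by a finite part of $X$, and is preserved when $X$ grows. Hence a violation of the last condition can be confirmed from finitely many data. As in Proposition 6, a learner can therefore find the least stable pair $(\sigma,n)$ in the limit from any text for $X$, if such a pair exists. Let $\mathbf M'$ do this and output a grammar for the union of $W_{\mathbf M(\sigma)}$ with the $h(n)$ least data seen, computed from $\sigma$ and that finite set.

Now let $X=L[B]$. This is an infinite set r.e. in $C$.

*A stable pair exists.* Suppose not. Let $\sigma_0$ be empty. Given $\sigma_k$ over $X$, put $n_k=1+\max(\mathrm{content}(\sigma_k))$. Using $C$, find a finite set $F_k$ that is $n_k$-thin in $X$ and a sequence $\tau$ over $\mathrm{content}(\sigma_k)\cup F_k$ with $\mathbf M(\sigma_k\tau)\ne\mathbf M(\sigma_k)$. As $X$ is infinite, we may require $F_k\neq\emptyset$. Let $\sigma_{k+1}$ be $\sigma_k\tau$ followed by the elements of $F_k$.

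All elements of $F_k$ are at least $h(n_k)\ge n_k$. So $Y=\bigcup_kF_k$ is infinite and recursive in $C$, and $Y=L[A]$ for some $A\le_T C$. The element at position $i$ in $F_k$ has position at most $n_k+i$ in $Y$ and at least $h(n_k+i)$ in $L$. Thus $A$ is $h$-sparse. But $\mathbf M$ diverges on the text $\bigcup_k\sigma_k$ for $Y$, a contradiction.

*Every stable pair gives a fitting grammar.* Let $(\sigma,n)$ be stable, and let $x\in X$ have position at least $h(n)$ in $X$. Using $C$, enumerate elements $x=f_0<f_1<\cdots$ of $X$ such that, for $i\ge1$, the position of $f_i$ in $X$ is at least $h(n+|\sigma|+i)$.

The set $F=\{f_i\mid i\in N\}$ is $n$-thin in $X$, so $\sigma$ stabilizes $\mathbf M$ on $Y=\mathrm{content}(\sigma)\cup F$. The position of $f_i$ in $Y$ is at most $|\sigma|+i$. Hence $Y=L[A]$ for an $h$-sparse $A\le_T C$. Proposition 3 gives $x\in W_{\mathbf M(\sigma)}\subseteq L$. Adding the $h(n)$ least elements of $X$ therefore yields a language between $X$ and $L$. ∎

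**Corollary 16.** *(a) Every class of recursive languages in $\mathbf{UniSublangEx}_{\mathrm{REC}}$ is in $\mathbf{UniSublangEx}_{\mathrm{RE}}$.*

*(b) For each strictly increasing recursive $h$, the $h$-sparse samplings form a test set. So do the infinite samplings of density zero.*

*Proof.* For (a), take $C=\emptyset$. For (b), note that $\mathbf M'$ does not depend on $C$, so for each $B$ we may take $C=B\oplus K$. If $h(i)=i^2$, all $h$-sparse samplings have density zero. ∎

Write $\mathbf U(\mathcal A)$ for $\mathbf{UniSublangEx}_{\mathcal A}$, and write $\Delta_n,\Sigma_n$ for the infinite $\Delta^0_n$ and $\Sigma^0_n$ sets.

**Corollary 17.**
$$\begin{aligned}
\mathbf U(\Delta_1)\supset\mathbf U(\Sigma_1)&\supset\mathbf U(\Delta_2)=\mathbf U(\Sigma_2)\supset\mathbf U(\Delta_3)=\mathbf U(\Sigma_3)\supset\cdots\\
&\supset\mathbf U(\mathrm{HYP})\supset\mathbf U(\mathrm{REC}(\mathcal O))=\mathbf U(\mathrm{INF}).
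\end{aligned}$$

*Proof.* The first inclusion is proper by Theorem 14. For $n\ge2$, Theorem 15 with $C=\emptyset^{(n-1)}$ gives $\mathbf U(\Delta_n)=\mathbf U(\Sigma_n)$. For $n\ge1$, Theorem 11 and (F4) give a class of recursive languages in $\mathbf U(\Delta_n)-\mathbf U(\Delta_{n+1})$. This class belongs to $\mathbf U(\Sigma_n)$ by Theorem 15. The last two relations follow from Corollary 12. ∎

It remains to treat non-uniform learning. For $Z\subseteq N$, let $B_Z=\{b\mid\mu_b\prec Z\}$, an infinite set recursive in $Z$. Say that $A$ *follows* $Z$ if $A\subseteq B_Z$ and the lengths $|\mu_b|$, for $b\in A$, are unbounded. A sampling follows at most one set, and it computes that set.

The next proof borrows two devices from [JK10, Theorem 7]: placing advice in the first elements of a language, and keeping one language for each learner.

**Proposition 18.** *For every $Z$, there is a class of recursive languages that is not in $\mathbf{SublangBc}_{B_Z}$, but is in $\mathbf{SublangEx}_A$ for every $A\in\mathrm{INF}$ that does not follow $Z$.*

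*Proof.* Put $N_\mu=\{b\mid\mu_b=\mu\}$ and $V_\mu=N_\mu\cup[0,\min(N_\mu))$. Recall that $\min(N_\mu)\ge|\mu|$. For $\mu\prec Z$ we have
$$B_Z\cap[0,|\mu|)\subseteq V_\mu[B_Z]\subseteq B_Z\quad\text{and}\quad B_Z\not\subseteq V_\mu.\tag{6}$$

For $j\in N$ and $c\in\{1,2\}$, define
$$f_{j,c}(x)=\begin{cases}\langle j,3x+c\rangle&\text{if }x<j\text{ and }x\notin B_Z,\\ \langle j,3x\rangle&\text{otherwise.}\end{cases}$$
Each $f_{j,c}$ is recursive and strictly increasing, and $f_{j,1}$ agrees with $f_{j,2}$ on $B_Z$. Call $f_{j,1}(N)$ a language of *kind 1*. Call each $f_{j,2}(V_\mu)$ with $\mu\prec Z$ and $|\mu|\ge j$ a language of *kind 2*. By (6) and Proposition 8, for each $j$ these languages together form a class outside $\mathbf{SublangBc}_{B_Z}$.

List all learners as $\mathbf M_0,\mathbf M_1,\ldots$, not necessarily effectively. For each $j$, choose among these languages an $L_j$ on which $\mathbf M_j$ fails. Then $\mathcal L=\{L_j\mid j\in N\}\notin\mathbf{SublangBc}_{B_Z}$.

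Suppose $A$ does not follow $Z$. Then there is $k$ such that either $k\in A-B_Z$, or $|\mu_b|\le k$ for all $b\in A$. The learner for $A$ knows $k$, knows which alternative holds, and stores grammars for $L_0,\ldots,L_k$. It reads $j$ from any datum, so we may assume $j>k$.

Let $\langle j,3x+r\rangle$, with $r<3$, be the largest datum seen. If $L_j=f_{j,2}(V_\mu)$, then $\mu_x$ converges to $\mu$. The learner can also determine the kind of $L_j$ in the limit:

- Under the first alternative, the input contains $\langle j,3k+c\rangle$, where $c$ is the kind.
- Under the second, $|\mu_x|\le k$ always holds for kind 1, while eventually $|\mu_x|\ge j>k$ for kind 2.

Let $S=\{\langle j,3x\rangle\mid x\ge j\}$ for kind 1, and let $S=\{\langle j,3x\rangle\mid x\in N_\mu\}$ for kind 2. Then $S\subseteq L_j$ and $L_j-S$ is finite. The learner converges to a grammar for $S$ together with the finitely many data outside $S$. ∎

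**Theorem 19.** *(a) For Turing-closed $\mathcal A,\mathcal B\subseteq\mathrm{INF}$, we have $\mathbf{SublangEx}_{\mathcal A}\subseteq\mathbf{SublangBc}_{\mathcal B}$ if and only if $\mathcal B\subseteq\mathcal A$.*

*(b) If $\mathcal A\subseteq\mathrm{INF}$ is arbitrary and $\mathbf{SublangEx}_{\mathcal A}\subseteq\mathbf{SublangBc}_{\mathrm{INF}}$, then $\mathcal A$ has the cardinality of the continuum.*

*Proof.* (a) If $Z\in\mathcal B-\mathcal A$, then $B_Z\in\mathcal B$ and no member of $\mathcal A$ follows $Z$. Proposition 18 refutes the inclusion. The converse is immediate.

(b) By Proposition 18, every $Z\subseteq N$ is followed by a member of $\mathcal A$, and each member follows at most one $Z$. ∎

## 5 Conclusion

Theorems 10 and 19 solve the extension problem for Turing-closed sets of samplings, for uniform and non-uniform learning and for both **Ex** and **Bc**. Uniform learnability keeps becoming more demanding along the arithmetical hierarchy and past the hyperarithmetical samplings. It stops changing exactly when the samplings compute paths through all recursive trees that have one. Non-uniform learnability becomes more demanding with every new Turing degree.

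Several questions remain for sets that are not Turing-closed. Corollary 16 gives test sets of this kind, but we have no characterization of all test sets. We have not located the $\Pi^0_n$ samplings exactly in the hierarchy of Corollary 17, and we have proved Theorem 15 only for **Ex**-learning. It would also be interesting to know which individual r.e. samplings can play the role of $B$ in Theorem 14.
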